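\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{natbib,amsmath,amssymb,amsthm,enumitem}

\newcommand{\ST}{\mathcal{S}}
\newcommand{\AC}{\mathcal{A}}
\newcommand{\FF}{\mathcal{F}}
\newcommand{\VV}{\mathcal{V}}
\newcommand{\TT}{\mathbb{T}}
\newcommand{\rn}{\mathbb{R}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\Id}{\mathrm{Id}}
\DeclareMathOperator{\im}{im}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\trdeg}{trdeg}

\newtheorem{defn}{Definition}
\newtheorem{lem}{Lemma}
\newtheorem{coro}{Corollary}
\newtheorem{thm}{Theorem}
\theoremstyle{definition}
\newtheorem{rmk}{Remark}
\newtheorem{ex}{Example}

\title{Identifiability in inverse reinforcement learning\\ with unknown discount factors and temperatures}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\citet{cao} showed that the reward in an entropy-regularized Markov decision problem can be recovered from two sufficiently different agents, provided that their discount factors and regularization coefficient (the temperature) are known. We study the problem without this knowledge. For agents in arbitrary environments, under an explicit nondegeneracy condition, we define an integer whose sign decides, for almost every reward, whether the observed policies have finitely many explanations or a continuum of them. When it is positive, the explanation is unique. In a common environment with $n$ states, where actions move the transition law in $r$ independent directions, the threshold for $m$ agents is $(m-1)(r-1)=n$. In particular, if $n\ge4$ and two agents with known discount factors would identify the reward, then exactly three are needed when the discount factors and temperatures are unknown, and all parameters are given by closed formulae. The main tool is that every polynomial relation between regularized value functions follows from linear ones.
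\end{abstract}

\section{Introduction}

The task of inverse reinforcement learning is to infer what an agent wants from what it does. The question goes back to \citet{kalman} in control theory, and was taken up in machine learning by \citet{ng}. Economists meet it in dynamic discrete choice, where the behavior of one agent is known to determine neither its reward nor its discount factor \citep{rust,magnac}.

Comparing agents offers a way out. \citet[Theorem 2]{cao} proved that two entropy-regularized agents who share a reward reveal it up to a constant, if their discount factors or transition laws are `value-distinguishing'. \citet{rolland} showed that this condition is also necessary, and extended it to more agents. Both results assume that the observer knows each agent's discount factor and temperature. Transition laws and policies can be estimated directly from trajectories, but these two parameters are private to the agent, just as the reward is. A wrong guess need not show up as a poor fit: two agents in one environment can be explained perfectly using \emph{any} pair of distinct discount factors.

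In this paper we determine when the reward, the discount factors and the temperatures can be recovered together. Our main result (Theorem \ref{thm:main}) applies to any number of agents, in equal or different environments, subject to a separation condition which holds, for instance, whenever their temperatures are distinct. We attach to a value-distinguishing family of agents an integer $\sigma$, computed from ranks of matrices. For almost every reward, the policies have a unique explanation if $\sigma>0$, finitely many if $\sigma=0$, and a continuum if $\sigma<0$. The uniqueness is global. When $\sigma=0$, we show by example that uniqueness can hold and can fail.

We then evaluate $\sigma$ in the two situations considered by \citet{cao}. With at least four states and three actions, two agents suffice for almost every pair of environments (Corollary \ref{cor:two}). In a common environment two agents never suffice, and we find how many are needed for each transition law (Theorem \ref{thm:common}). For three agents we also give a criterion which is necessary and sufficient for every reward, together with reconstruction formulae (Theorem \ref{thm:three}).

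\section{Background on regularized decision problems}\label{sec:background}

\paragraph{The environment.} The state space $\ST$ has $n\ge2$ elements and the action space $\AC$ has $k\ge2$ elements. Rewards belong to $\FF=\rn^{\ST\times\AC}$, which has dimension $N=nk$. Given a transition kernel $\mathcal{T}$, define linear maps from $\rn^\ST$ to $\FF$ by
\[
(Ev)(s,a)=v(s),\qquad (Pv)(s,a)=\sum_{s'}\mathcal{T}(s'|s,a)v(s'),\qquad B(\gamma)=E-\gamma P .
\]
Fix a reference action $a_0$, with transition matrix $\TT$, and put
\[
\Delta=P-E\TT,\qquad r=\rank\Delta .
\]
Row $(s,a)$ of $\Delta$ is $\mathcal{T}(\cdot|s,a)-\mathcal{T}(\cdot|s,a_0)$. Since $\Delta\one=0$, we have $r\le n-1$. A state is \emph{uncontrolled} if all actions give the same transition law there.

\paragraph{Regularized agents.} An agent with reward $f$, discount factor $\gamma\in[0,1)$ and temperature $\lambda>0$ chooses a policy $\pi$ to maximize
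\[
\mathbb{E}\sum_{t\ge0}\gamma^t\big(f(S_t,A_t)-\lambda\log\pi(A_t|S_t)\big).
\]
The optimal policy is unique and strictly positive, and is related to the value function $v$ by
\begin{equation}\label{eq:bellman}
\lambda\log\pi=f-B(\gamma)v .
\end{equation}
Conversely, by \citet[Theorem 1]{cao}, if a strictly positive policy $\pi$ and a function $v$ satisfy \eqref{eq:bellman}, then they are the optimal policy and the value function. Writing $U(\gamma)=\im B(\gamma)$, we therefore have
\begin{equation}\label{eq:criterion}
\pi\text{ is optimal for }(f,\gamma,\lambda)\iff f-\lambda\log\pi\in U(\gamma).
\end{equation}

Let $(\Pi h)(s)=\sum_a\pi(a|s)h(s,a)$. The matrix $\Pi B(\gamma)=\Id-\gamma\Pi P$ is invertible, as $\Pi P$ is stochastic. Applying the implicit function theorem to the equations $\sum_a\pi(a|s)=1$ shows that $v$ is a real-analytic function of $f$, with derivative
\begin{equation}\label{eq:derivative}
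\dot v=(\Pi B(\gamma))^{-1}\Pi\dot f .
\end{equation}

Finally, put $W=\im E+\im P$. This space does not depend on $\gamma$. We will use the following facts throughout.
\begin{itemize}
\item The map $B(\gamma)$ is injective, so $\dim U(\gamma)=n$. The constants belong to $U(\gamma)$.
\item Elements of $\im\Delta$ vanish at $a_0$, so $W=\im E\oplus\im\Delta$ and $\dim W=n+r<N$.
\item If $\gamma\ne\gamma'$, then $U(\gamma)+U(\gamma')=U(\gamma)+\im P=W$.
\end{itemize}

\section{Analysis of the inverse problem}

Consider $m\ge2$ agents with a common reward $f$. Agent $i$ has kernel $\mathcal{T}_i$, discount factor $\gamma_i\in(0,1)$ and temperature $\lambda_i>0$. The objects of Section \ref{sec:background} acquire a subscript $i$, and we abbreviate $U_i=U_i(\gamma_i)$. From now on $\gamma$ and $\lambda$ denote the vectors $(\gamma_i)$ and $(\lambda_i)$. We observe the kernels and the optimal policies $\pi_1,\dots,\pi_m$.

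An \emph{explanation} is any triple $(f',\gamma',\lambda')\in\FF\times[0,1)^m\times(0,\infty)^m$ which produces these policies. We do not require the $\gamma_i'$ to be distinct. For $c>0$ and $c_0\in\rn$, the triple $(cf'+c_0,\gamma',c\lambda')$ is then also an explanation. We call the two explanations \emph{equivalent}, and use the same word for the rewards $f'$ and $cf'+c_0$. The problem is \emph{identified} if all explanations are equivalent.

Some rewards must be excluded, since $f=0$ produces uniform policies whatever the discount factors. With the kernels, $\gamma$ and $\lambda$ fixed, we say that a statement holds for \emph{generic} $f$ if it holds outside the zero set of a nonzero real-analytic function on $\FF$. It then holds on an open dense set of full Lebesgue measure.

\paragraph{Further literature.} The closest work is that of \citet{yao}, who consider agents with unknown discount factors in one environment, with a state-only reward and a known temperature. They give a rank test for each candidate vector of discount factors. They also observe experimentally that few candidates are feasible once there are more than two agents. Section \ref{sec:three} proves a precise statement of this kind. The effects of misspecifying the behavioral model are studied by \citet{skalse}. Quantitative guarantees for transferring rewards between environments, with the agents' parameters known, are given by \citet{schlag} and \citet{villin}.

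In econometrics, \citet{ad1} obtain finite identified sets for a single discount factor from exclusion restrictions on the reward. \citet{liu} identify a single discount factor from changes in behavior over time, using essentially the observability matrices that appear in Section \ref{sec:common}. Here each agent has its own discount factor, and the reward is unrestricted.

\citet{ad2} warn that counting equations can produce empty `generic' identification results, because everything the model generates may lie in the exceptional set. This difficulty is present in our problem. For large $m$, the tuples $(v_1,\dots,v_m)$ which arise from a common reward form a null set. We deal with it first.

\subsection{Relations between value functions}

We use the following case of the Ax--Schanuel theorem \citep[Theorem 3]{ax}.\footnote{It is obtained by taking the fraction field of the real-analytic functions on $\rn^N$, with the partial derivatives as derivations. \citet{marcotte} use the Ax--Schanuel theorem for a different problem involving the softmax function.} If $x_1,\dots,x_q$ are real-analytic functions on $\rn^N$ which are linearly independent over $\mathbb{Q}$ modulo constants, and their Jacobian matrix has rank $N$, then
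\begin{equation}\label{eq:ax}
\trdeg\,\rn(x_1,\dots,x_q,e^{x_1},\dots,e^{x_q})\ge q+N .
\end{equation}
All transcendence degrees are over $\rn$.

\begin{thm}\label{thm:hull}
For arbitrary kernels, discount factors and temperatures, every polynomial which vanishes on the set $\{(f,v_1(f),\dots,v_m(f)):f\in\FF\}$ vanishes on its affine hull.
\end{thm}
\begin{proof}
Put $x(f)=(f,\log\pi_1,\dots,\log\pi_m)\in\rn^M$, where $M=(m+1)N$. By \eqref{eq:bellman}, $x(f)$ is the image of $(f,v_1(f),\dots,v_m(f))$ under the injective linear map
\[
\Lambda(h,w_1,\dots,w_m)=\Big(h,\ \frac{h-B_1(\gamma_1)w_1}{\lambda_1},\ \dots,\ \frac{h-B_m(\gamma_m)w_m}{\lambda_m}\Big).
\]
It is therefore enough to prove the statement for the set $x(\FF)$. Let $L\subset\im\Lambda$ be the linear space parallel to its affine hull, and let $p=\dim L$. The field $\rn(x)$ is generated by $p$ affine coordinates on the hull, so we must show that $\trdeg\rn(x)\ge p$.

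Let $q$ be the dimension of the $\mathbb{Q}$-span of the functions $x_1,\dots,x_M$ modulo constants, and write $z_j=e^{x_j}$. Choose a basis of this span from among the $x_j$, including the $N$ coordinates of $f$. Then \eqref{eq:ax} gives
\begin{equation}\label{eq:lower}
\trdeg\rn(x,z)\ge q+N .
\end{equation}

We next bound $\trdeg\rn(z)$ from above. There are $M-q$ linearly independent integer vectors $c$ for which $c^\top x$ is constant. The common kernel $H$ of these linear forms has dimension $q$ and contains $L$. The functions $z_j$ satisfy the Laurent polynomial relations
\[
\prod_j z_j^{c_j}=\text{constant}\quad\text{for each such }c,\qquad \sum_a\pi_i(a|s)=1\quad\text{for all }i,s .
\]
Fix any $f$. In logarithmic coordinates, the differentials of these relations at $z(f)$ have common kernel $H\cap\ker G$, where
\[
G(h,\ell_1,\dots,\ell_m)=(\Pi_1\ell_1,\dots,\Pi_m\ell_m).
\]
Each $\Pi_iB_i(\gamma_i)$ is invertible, so $\ker G\cap\im\Lambda$ has dimension $N$. Hence $G$ has rank at least $p-N$ on $L$, and therefore also on $H$. It follows that $\dim(H\cap\ker G)\le q-p+N$.

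The rank of the Jacobian matrix of the relations over the field $\rn(z)$ is at least its rank at the point $z(f)$. An $\rn$-derivation of $\rn(z)$ is determined by its values on the $z_j$, and these values form a vector in the kernel of that matrix. In characteristic zero, the dimension of the space of derivations is the transcendence degree. Thus
\[
\trdeg\rn(z)\le q-p+N .
\]
Subtracting this from \eqref{eq:lower} gives $\trdeg\rn(x)\ge p$.
\end{proof}

It remains to exclude linear relations, which arise, for example, if two agents are identical. Write
\[
R_i=(\Id-\gamma_i\TT_i)^{-1},\qquad C_i=\gamma_i\Delta_iR_i ,
\]
and let $C_i(s,a)$ denote row $(s,a)$ of $C_i$.

\begin{defn}\label{def:separated}
The agents are \emph{separated at a state} $s$ if, for some $a\ne a_0$, the $m$ pairs $(\lambda_i,C_i(s,a))$ are distinct. They are \emph{separated} if this holds at every state, with at most one exception.
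\end{defn}

\begin{rmk}\label{rmk:separated}
Agents with distinct temperatures are always separated, so the condition holds for almost every $\lambda$. Equal temperatures, as in \citet{cao}, are also covered. For a common kernel,
\begin{equation}\label{eq:resolvent}
C_i-C_j=(\gamma_i-\gamma_j)\Delta R_iR_j .
\end{equation}
Hence agents with a common kernel and distinct discount factors are separated, whatever their temperatures, if at most one state is uncontrolled.
\end{rmk}

Let $\VV=(\one^\perp)^m\subset(\rn^\ST)^m$. Let $\bar v(f)\in\VV$ be the tuple obtained by subtracting from each $v_i(f)$ its average over states.

\begin{lem}\label{lem:independent}
If the agents are separated and $F$ is a nonzero polynomial on $\VV$, then $F(\bar v(f))\neq0$ for generic $f$.
\end{lem}
\begin{proof}
The function $F\circ\bar v$ is real-analytic. By Theorem \ref{thm:hull}, it is nonzero provided that the affine hull of $\bar v(\FF)$ is $\VV$. So suppose that $\sum_ic_i^\top v_i(f)$ does not depend on $f$, where $c_i^\top\one=0$. We must show that every $c_i$ is zero. Put $b_i^\top=c_i^\top R_i$. Since $R_i\one=\one/(1-\gamma_i)$, we have $b_i^\top\one=0$.

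Let the agents be separated at $s_*$ by the action $a_*$. Fix $g\in\rn^\ST$. For $\tau>0$, consider the reward
\[
f(s,a)=\begin{cases}g(s),&a=a_0,\\ g(s)-\tau,&(s,a)=(s_*,a_*),\\ g(s)-\tau^2,&\text{otherwise.}\end{cases}
\]
With $u_i=-\lambda_i\log\pi_i(a_0|\cdot)\ge0$, equation \eqref{eq:bellman} gives $v_i=R_i(g+u_i)$ and
\[
u_i(s)=\lambda_i\log\bigg(1+\sum_{a\ne a_0}\exp\frac{f(s,a)-g(s)+\gamma_i(\Delta_iv_i)(s,a)}{\lambda_i}\bigg).
\]
The values are bounded uniformly in $\tau$, as $R_ig\le v_i\le(\max g+\lambda_i\log k)/(1-\gamma_i)$. Therefore $u_i\to0$ and $v_i\to R_ig$ as $\tau\to\infty$. Substituting back,
\[
u_i(s_*)=\lambda_ie^{-\tau/\lambda_i}\big(e^{C_i(s_*,a_*)g/\lambda_i}+o(1)\big),\qquad u_i(s)=O\big(e^{-\tau^2/\lambda_i}\big)\quad\text{for }s\ne s_* .
\]
The sum $\sum_ib_i^\top u_i=\sum_ic_i^\top v_i-\sum_ib_i^\top g$ is independent of $\tau$ and tends to zero, so it is zero.

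Suppose that some $b_i(s_*)$ is nonzero. Among such agents, let $\lambda_*$ be the largest temperature and $J$ the set of those attaining it. Multiplying the sum by $e^{\tau/\lambda_*}$ and letting $\tau\to\infty$ gives
\[
\sum_{i\in J}b_i(s_*)\,e^{C_i(s_*,a_*)g/\lambda_*}=0\qquad\text{for every }g\in\rn^\ST .
\]
This is impossible, because the rows $C_i(s_*,a_*)$, $i\in J$, are distinct, and exponentials of distinct linear forms are linearly independent.

Thus each $b_i$ vanishes at all states but at most one. As $b_i^\top\one=0$, we conclude that $b_i=0$, and so $c_i=0$.
\end{proof}

\subsection{Joint identification}

The temperatures can be treated separately from the other parameters.

\begin{lem}\label{lem:temperature}
If $f\notin W_1+W_j$ for every $j$, then every explanation has $\lambda'$ proportional to $\lambda$. This holds for generic $f$ if $k\ge3$ or if the agents have a common kernel.
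\end{lem}
\begin{proof}
Work modulo $W_1+W_j$. For $i\in\{1,j\}$, \eqref{eq:criterion} gives $f'=\lambda_i'\log\pi_i=(\lambda_i'/\lambda_i)f$. As $f$ is nonzero in the quotient, $\lambda_1'/\lambda_1=\lambda_j'/\lambda_j$. For the last statement, $\dim(W_1+W_j)\le3n-2<N$ if $k\geq3$, and $W_1+W_j=W_1\ne\FF$ if the kernels agree.
\end{proof}

Call an explanation \emph{normalized} if $\lambda'=\lambda$. Under Lemma \ref{lem:temperature}, or if the ratios of the temperatures are known, it is enough to study normalized explanations.

\begin{defn}\label{def:surplus}
For $I\subset\{1,\dots,m\}$, let
\[
d(I)=\dim\Big(\bigcap_{i\in I}W_i\cap\bigcap_{i\notin I}U_i\Big),\qquad \phi(I)=\sum_{i\in I}r_i-d(I)+d(\emptyset).
\]
The agents are \emph{value-distinguishing} if $d(\emptyset)=1$. Their \emph{surplus} is
\[
\sigma=\min_{I\ne\emptyset}\big(\phi(I)-|I|\big).
\]
\end{defn}

By \eqref{eq:criterion}, the condition $d(\emptyset)=1$ says exactly that the reward is identified up to a constant when $\gamma$ and $\lambda$ are known. It is the condition of \citet{cao} and \citet{rolland}. The number $\phi(I)$ counts the equations which the data impose on the discount factors in $I$, when the others are held at their true values.

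\begin{thm}\label{thm:main}
Suppose the agents are separated. For generic $f$, the following statements hold.
\begin{enumerate}[label=(\roman*)]
\item If the agents are value-distinguishing and $\sigma>0$, then every normalized explanation has $\gamma'=\gamma$ and $f'-f$ constant.
\item If they are value-distinguishing and $\sigma=0$, then there are finitely many normalized explanations, up to equivalence.
\item If they are not value-distinguishing, or if $\sigma<0$, then a smooth curve of pairwise inequivalent normalized explanations passes through $(f,\gamma,\lambda)$. The rewards along it are pairwise inequivalent in the first case, and also in the second if every $r_i\ge1$.
\end{enumerate}
If $k\ge3$ or the kernel is common, then (i) and (ii) describe all explanations up to equivalence, so no knowledge of the temperatures is needed.
\end{thm}
\begin{proof}
The final statement is Lemma \ref{lem:temperature}. We divide the rest into three steps.

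\emph{Step 1: a linear condition for each $\gamma'$.} For subspaces $X_1,\dots,X_m$ of $\FF$, the space
\[
\{(h+x_1,\dots,h+x_m):h\in\FF,\ x_i\in X_i\}
\]
has dimension $N+\sum_i\dim X_i-\dim\bigcap_iX_i$. Call it $Z(\gamma')$ when $X_i=U_i(\gamma_i')$ for all $i$. Call it $Z_I$ when $X_i=W_i$ for $i\in I$ and $X_i=U_i$ otherwise. Then
\begin{equation}\label{eq:dimensions}
\dim Z_I=\dim Z(\gamma)+\phi(I),\qquad\dim Z(\gamma')=\dim Z(\gamma)-e(\gamma'),
\end{equation}
where $e(\gamma')=\dim\bigcap_iU_i(\gamma_i')-d(\emptyset)$.

By \eqref{eq:bellman} and \eqref{eq:criterion}, $(f+h,\gamma',\lambda)$ is an explanation if and only if
\begin{equation}\label{eq:explanation}
h+B_i(\gamma_i)v_i\in U_i(\gamma_i')\qquad\text{for all }i .
\end{equation}
Adding constants to the $v_i$ does not affect this condition. Hence a suitable $h$ exists if and only if $\bar v(f)$ belongs to the linear space
\[
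\VV(\gamma')=\big\{w\in\VV:(B_i(\gamma_i)w_i)_{i=1}^m\in Z(\gamma')\big\}.
\]
Let $I=\{i:\gamma_i'\ne\gamma_i\}$. The tuples $(B_i(\gamma_i)w_i)_i$ with $w\in\VV$, together with $Z(\gamma')$, span $Z(\gamma)+Z(\gamma')$. This sum is $Z_I$, since $U_i+U_i(\gamma_i')=W_i$ for $i\in I$. Thus $\VV/\VV(\gamma')\cong Z_I/Z(\gamma')$, and \eqref{eq:dimensions} gives
\begin{equation}\label{eq:codim}
\dim\VV(\gamma')=\dim\VV-\phi(I)-e(\gamma').
\end{equation}

\emph{Step 2: proof of (i) and (ii).} We use standard properties of semialgebraic dimension \citep[Sections 2.8 and 9.3]{bcr}. For a projection of a semialgebraic set $\Sigma$:
\begin{itemize}
\item $\dim\Sigma$ is at most the dimension of the image plus the largest dimension of a fiber;
\item the image has dimension at most $\dim\Sigma$;
\item the points with infinite fiber form a semialgebraic set of dimension less than $\dim\Sigma$.
\end{itemize}
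Also, a semialgebraic subset of $\VV$ of dimension less than $\dim\VV$ lies in the zero set of a nonzero polynomial. By Lemma \ref{lem:independent}, $\bar v(f)$ avoids any such set for generic $f$.

Every $U_i(\gamma_i')$ contains the constants, so value-distinguishing agents satisfy
\begin{equation}\label{eq:regular}
e(\gamma')\ge0\qquad\text{for all }\gamma'\in[0,1)^m .
\end{equation}
For $I\ne\emptyset$ and $0\le j\le n$, consider the semialgebraic set
\[
\Sigma_{I,j}=\big\{(\gamma',w):\{i:\gamma_i'\ne\gamma_i\}=I,\ e(\gamma')=j,\ w\in\VV(\gamma')\big\}.
\]
Projecting to $\gamma'$ and using \eqref{eq:codim}, we find
\[
\dim\Sigma_{I,j}\le|I|+\dim\VV-\phi(I)-j\le\dim\VV-\sigma-j .
\]
Now project to $w$. If $\sigma>0$, then for generic $f$ the point $\bar v(f)$ lies in none of the finitely many images, so $\gamma'=\gamma$ in every normalized explanation. If $\sigma=0$, then generically $\bar v(f)$ lies in none of the images with $j\ge1$, and has a finite fiber in each $\Sigma_{I,0}$. So finitely many $\gamma'$ occur, and each has $e(\gamma')=0$.

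Given $\gamma'$, condition \eqref{eq:explanation} determines $h$ modulo $\bigcap_iU_i(\gamma_i')$. When $d(\emptyset)=1$ and $e(\gamma')=0$, this intersection consists of the constants. This proves (i) and (ii).

\emph{Step 3: proof of (iii).} We may assume $f\notin W_1$. Every solution $h$ of \eqref{eq:explanation} lies in $W_1$. For two solutions, an identity $f+h=c(f+\tilde h)+c_0$ therefore forces $c=1$, so the rewards are equivalent only if $h-\tilde h$ is constant. If the agents are not value-distinguishing, we take the curve $(f+\tau h,\gamma,\lambda)$ for a nonconstant $h\in\bigcap_iU_i$.

Suppose now that $\sigma<0$. Choose $I$, minimal under inclusion, with $\phi(I)<|I|$. Put $Q=Z_I/Z(\gamma)$, and $Q_i=Z_{\{i\}}/Z(\gamma)$ for $i\in I$. For every proper subset $J$ of $I$,
\[
\dim\sum_{i\in J}Q_i=\phi(J)\ge|J| .
\]
The theorem of \citet{rado} says that one can choose linearly independent vectors, one from each of a finite family of subspaces, if and only if every $j$ of the subspaces span a space of dimension at least $j$. Fix $i_0\in I$ and apply this to $(Q_i)_{i\in I\setminus\{i_0\}}$. Since $\dim Q\le|I|-1$, the resulting vectors form a basis of $Q$.

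Let $\iota_i$ be the inclusion of $\FF$ as the $i$th factor of $\FF^m$. As $W_i=U_i+\im P_i$ and $P_i\one\in U_i$, the map $w\mapsto\iota_i(P_iw)+Z(\gamma)$ sends $\one^\perp$ onto $Q_i$ and annihilates constants. The determinant of the classes of $\iota_i(P_iw_i)$, $i\in I\setminus\{i_0\}$, is thus a nonzero polynomial on $\VV$. By Lemma \ref{lem:independent}, for generic $f$ the classes of $\iota_i(P_iv_i)$, $i\in I$, span $Q$. By the same lemma, generically $P_iv_i\notin U_i$ whenever $r_i\ge1$.

Keep $\gamma_i'=\gamma_i$ for $i\notin I$. For $h\in\FF$ and $w\in(\rn^\ST)^m$, define
\[
\Psi(\gamma',h,w)=\big(h+B_i(\gamma_i)v_i-B_i(\gamma_i')(v_i+w_i)\big)_{i=1}^m\in Z_I .
\]
Zeros of $\Psi$ solve \eqref{eq:explanation}. At the zero $(\gamma,0,0)$, the derivative is
\[
(\dot\gamma,\dot h,\dot w)\mapsto\big(\dot h-B_i(\gamma_i)\dot w_i\big)_{i=1}^m+\sum_{i\in I}\dot\gamma_i\,\iota_i(P_iv_i).
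\]
The first term ranges over $Z(\gamma)$, so the derivative maps onto $Z_I$. As $|I|>\dim Q$, its kernel contains a vector with $\dot\gamma\ne0$. By the implicit function theorem, this vector is tangent to a smooth curve of zeros of $\Psi$. Near $(\gamma,0,0)$, the values of $\gamma'$ along the curve are distinct and lie in $(0,1)^m$.

Finally, choose $i$ with $\dot\gamma_i\ne0$. If $r_i\ge1$, then $\dot h=B_i(\gamma_i)\dot w_i-\dot\gamma_iP_iv_i\notin U_i$, so $\dot h$ is not constant. On a short enough piece of the curve, the rewards are therefore pairwise inequivalent.
\end{proof}

For two agents, the surplus is determined by a single rank.

\begin{coro}\label{cor:two}
For two value-distinguishing agents,
\[
\sigma=\rank[\,\Delta_1\ \ \Delta_2\,]-n-1 .
\]
In particular, let $n\ge4$ and $k\ge3$, and fix any $\gamma$ and $\lambda$. For almost every pair of kernels, the problem is identified for generic $f$.
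\end{coro}
\begin{proof}
Write $r_{12}$ for the rank. Since $\gamma_1,\gamma_2>0$, we have $W_1+U_2=U_1+W_2=W_1+W_2$, a space of dimension $n+r_{12}$. Also $\dim(U_1+U_2)=2n-1$. By Definition \ref{def:surplus}, $\phi(I)$ is the difference of these two dimensions for every nonempty $I$. This gives the formula.

Now fix a state $s_0$. Let every action lead to $s_0$, except that action $a_i$ leaves agent $i$ where it is, where $a_0,a_1,a_2$ are distinct. Then $r_{12}=2n-2$, and $a_1$ separates the agents at every $s\ne s_0$. These properties follow from the nonvanishing of certain rational functions of the kernels, so they hold for almost every pair.

For such a pair, $B_1(\gamma_1)w_1=B_2(\gamma_2)w_2$ implies $\gamma_1\Delta_1w_1=\gamma_2\Delta_2w_2$. As $r_{12}=2n-2$, both $w_i$ are then constant. The agents are thus value-distinguishing, with $\sigma=n-3>0$, and Theorem \ref{thm:main} applies.
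\end{proof}

\section{Agents in a common environment}\label{sec:common}

From now on the agents share one kernel and have distinct discount factors. Two agents then give no information about the values of their discount factors. Indeed, for any $\gamma_1'\ne\gamma_2'$,
\[
\lambda_1\log\pi_1-\lambda_2\log\pi_2\in W=U(\gamma_1')+U(\gamma_2'),
\]
so \eqref{eq:criterion} can be solved for a common reward.

To treat more agents, define
\[
K_j=\bigcap_{t=0}^{j-1}\ker(\Delta\TT^t),\qquad\rho_j=n-\dim K_j,\qquad\nu=\min\{j:\rho_j=n-1\},
\]
with $K_0=\rn^\ST$ and $\min\emptyset=\infty$. Thus $\rho_0=0$ and $\rho_1=r$. We also set $\rho_{-1}=-r$. In the language of linear systems \citep{kailath}, $\nu$ is the observability index of the pair $(\Delta,\TT)$ modulo constants. The second statement of the next lemma is classical in that setting.

\begin{lem}\label{lem:index}
For $j\ge1$ and distinct $\gamma_1,\dots,\gamma_j\in[0,1)$,
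\[
\dim\bigcap_{i=1}^jU(\gamma_i)=n-\rho_{j-1}.
\]
Moreover, the sequence $(\rho_j)_{j\ge-1}$ is concave.
\end{lem}
\begin{proof}
The case $j=1$ is clear, so let $j\geq2$. The unique element of $U(\gamma_i)$ which equals $g\in\rn^\ST$ at the action $a_0$ is $Eg-C_ig$. By \eqref{eq:resolvent}, the intersection is therefore isomorphic to
\[
\{g:\Delta R_1R_ig=0\text{ for }2\le i\le j\}.
\]
Make the invertible substitution $g=\prod_{l=1}^j(\Id-\gamma_l\TT)u$. The conditions become $\Delta p_i(\TT)u=0$, where $p_i(x)=\prod_{l\ne1,i}(1-\gamma_lx)$. The reversed polynomials $x^{j-2}p_i(1/x)$ are nonzero multiples of the Lagrange basis for the nodes $\gamma_2,\dots,\gamma_j$. Hence the $p_i$ span the polynomials of degree at most $j-2$, and the conditions say that $u\in K_{j-1}$.

For $j\ge1$, the matrix $\TT$ induces an injection of $K_j/K_{j+1}$ into $K_{j-1}/K_j$, so $\rho_{j+1}-\rho_j\le\rho_j-\rho_{j-1}$. Finally, $\rho_1-\rho_0=\rho_0-\rho_{-1}$.
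\end{proof}

With known discount factors and temperatures, exactly $\nu+1$ agents are therefore needed. The case $\nu=1$, that is $r=n-1$, is the two-agent criterion of \citet{rolland}. The next result gives the additional cost of not knowing these parameters.

\begin{thm}\label{thm:common}
Consider $m$ agents with a common kernel and distinct discount factors. Suppose that their temperatures are distinct, or that at most one state is uncontrolled. For generic $f$:
\begin{enumerate}[label=(\roman*)]
\item if $m>\nu$ and $(m-1)(r-1)>n$, the problem is identified;
\item if $m>\nu$ and $(m-1)(r-1)=n$, there are finitely many explanations up to equivalence;
\item in all other cases, there is a continuum of explanations with pairwise inequivalent rewards.
\end{enumerate}
Whether or not $m>\nu$, the discount factors and the ratios of the temperatures are uniquely determined if $(m-1)r-\rho_{m-1}>m$.
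\end{thm}
\begin{proof}
The agents are separated, by Remark \ref{rmk:separated}. If $|I|=t<m$, then Lemma \ref{lem:index} and the inclusions $U_i\subset W$ give $d(I)=n-\rho_{m-t-1}$. This formula also holds for $t=m$, since $\dim W=n+r$. In particular, the agents are value-distinguishing if and only if $m>\nu$. Furthermore,
\[
\phi(I)-|I|=\psi(t),\qquad\text{where}\quad\psi(t)=(r-1)t+\rho_{m-t-1}-\rho_{m-1}.
\]
The function $\psi$ is concave and $\psi(0)=0$, so $\psi(t)\ge(t/m)\psi(m)$. Therefore $\sigma=\min_{1\le t\le m}\psi(t)$ has the same sign as
\[
\psi(m)=(m-1)r-\rho_{m-1}-m .
\]
If $m>\nu$, then $r\ge1$ and $\psi(m)=(m-1)(r-1)-n$. Statements (i)--(iii) now follow from Theorem \ref{thm:main}.

For the last statement, a vector $\gamma'$ with $j\le m$ distinct entries has $e(\gamma')=\rho_{m-1}-\rho_{j-1}\ge0$. So \eqref{eq:regular} holds even if $m\le\nu$. Step 2 of the proof of Theorem \ref{thm:main} used only separation, \eqref{eq:regular} and $\sigma>0$ to conclude that $\gamma'=\gamma$. Lemma \ref{lem:temperature} deals with the temperatures.
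\end{proof}

\begin{rmk}
If $r\le1$ or $\nu=\infty$, no number of agents identifies a generic reward. Otherwise, the least number which leaves finitely many explanations is
\[
1+\max\Big\{\nu,\Big\lceil\frac{n}{r-1}\Big\rceil\Big\},
\]
and at most one more agent is needed for uniqueness. By concavity, a finite $\nu$ is at most $n-1$. So whenever some number of agents suffices, $n+2$ do.
\end{rmk}

\subsection{Reconstruction from three agents}\label{sec:three}

Suppose now that $r=n-1$, so that two agents with known parameters would identify the reward. In this case we can treat every reward, and need no separation condition.

Write $\equiv$ for equality modulo constants. If $Ex-Py$ is constant, then $\Delta y=0$, so $y$ and then $x$ are constant. Each element of $W$ can therefore be written as $Ex-Py$, with $x$ and $y$ unique modulo constants. Any solution of \eqref{eq:explanation} has the form $h=E\alpha-P\beta$, and then
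\[
h+B(\gamma_i)v_i=E(\alpha+v_i)-P(\beta+\gamma_iv_i).
\]
This lies in $U(\gamma_i')$ exactly when $\beta+\gamma_iv_i\equiv\gamma_i'(\alpha+v_i)$. Thus, for any $m$, the normalized explanations are the triples $(f+E\alpha-P\beta,\gamma',\lambda)$ with
\begin{equation}\label{eq:lines}
(\gamma_i'-\gamma_i)v_i\equiv\beta-\gamma_i'\alpha\qquad\text{for all }i .
\end{equation}

\begin{thm}\label{thm:three}
Let $r=n-1$ and $m=3$. For every reward $f$, the normalized explanations are all equivalent if and only if $\one,v_1,v_2,v_3$ are linearly independent. If $f\notin W$, the same criterion decides whether the problem is identified.
\end{thm}
\begin{proof}
We work modulo constants. Suppose the $v_i$ are independent and \eqref{eq:lines} holds. The three vectors $(\gamma_i'-\gamma_i)v_i$ lie in the span of $\alpha$ and $\beta$, so one of them vanishes, say $\gamma_1'=\gamma_1$. Then $\beta\equiv\gamma_1\alpha$, and the other two lie in the span of $\alpha$. So a second one vanishes, say $\gamma_2'=\gamma_2$, and $\beta\equiv\gamma_2\alpha$. As $\gamma_1\neq\gamma_2$, we obtain $\alpha\equiv\beta\equiv0$, and hence $\gamma_3'=\gamma_3$.

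Conversely, suppose $\sum_ic_iv_i\equiv0$ with $c\ne0$. For distinct $\gamma_i'$, the system \eqref{eq:lines} can be solved for $\alpha$ and $\beta$ if and only if
\[
\sum_{i=1}^3(\gamma'_{i+1}-\gamma'_{i+2})(\gamma_i'-\gamma_i)\,v_i\equiv0,
\]
with indices taken modulo $3$. The map sending $\gamma'$ to the three coefficients in this sum vanishes at $\gamma$, and its derivative there is an invertible diagonal matrix. It therefore takes the value $\tau c$ near $\gamma$ for every small $\tau$. This gives explanations with $\gamma'\ne\gamma$.

The last statement follows from Lemma \ref{lem:temperature}.
\end{proof}

\begin{rmk}
For $f\notin W$, both the test and the reconstruction use only linear algebra. Choose a linear form $\xi$ which vanishes on $W$ but not on $\log\pi_1$. Fixing the scale by $\lambda_1=1$, we have $\lambda_i=\xi(\log\pi_1)/\xi(\log\pi_i)$. For $i=2,3$, solve
\[
\lambda_1\log\pi_1-\lambda_i\log\pi_i=Ex_i-Py_i .
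\]
By \eqref{eq:bellman}, $x_i\equiv v_i-v_1$ and $y_i\equiv\gamma_iv_i-\gamma_1v_1$, so
\begin{equation}\label{eq:vone}
\frac{y_2-\gamma_2x_2}{\gamma_2-\gamma_1}\equiv v_1\equiv\frac{y_3-\gamma_3x_3}{\gamma_3-\gamma_1}.
\end{equation}
Modulo constants, the observable vectors $x_2,y_2,x_3,y_3$ thus have the same span as $v_1,v_2,v_3$. The problem is identified exactly when this span has dimension three. In that case there is a nontrivial relation $\mu_2x_2+\eta_2y_2+\mu_3x_3+\eta_3y_3\equiv0$, unique up to scale. Comparing it with \eqref{eq:vone} gives
\[
\gamma_1=-\frac{\mu_2+\mu_3}{\eta_2+\eta_3},\qquad\gamma_2=-\frac{\mu_2}{\eta_2},\qquad\gamma_3=-\frac{\mu_3}{\eta_3}.
\]
We then obtain $v_1$ from \eqref{eq:vone} and $f$ from \eqref{eq:bellman}, each up to a constant.
\end{rmk}

\begin{coro}\label{cor:three}
Under the hypotheses of Theorem \ref{thm:common}, suppose $r=n-1$ and $n\ge4$. Then three agents identify the problem for generic $f$, and two agents identify it for no $f$.
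\end{coro}
\begin{proof}
Since $n-1\geq3$, the Gram determinant of three vectors in $\one^\perp$ is a nonzero polynomial. Apply Lemma \ref{lem:independent} and Theorem \ref{thm:three}. Two agents were treated at the start of Section \ref{sec:common}.
\end{proof}

\section{Examples and limits of the results}

Our first example shows that unknown discount factors can almost double the number of agents required.

\begin{ex}
Let $\ST=\mathbb{Z}/n\mathbb{Z}$, with $n\ge4$ even. Action $a_0$ moves from $s$ to $s+1$. Action $a_1$ does the same, except that it moves to $s+2$ when $s\in\{0,n/2\}$. The nonzero rows of $\Delta\TT^t$ are the incidence vectors of two opposite edges of the $n$-cycle, rotated by $t$ steps. Hence $\rho_j=\min(2j,n-1)$ for $j\ge0$, so $r=2$ and $\nu=n/2$. With known parameters, $n/2+1$ agents suffice. With unknown parameters, distinct temperatures and a generic reward, at least $n+1$ agents are needed, and $n+2$ suffice.
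\end{ex}

Next, the separation condition cannot be dropped.

\begin{ex}
Let $\ST=\AC=\{0,\dots,n-1\}$, with $n\ge5$. From state $0$, action $a$ leads to state $a$. From any other state, all actions lead to $0$. Then $r=n-1$, so three agents with distinct discount factors are value-distinguishing and have $\sigma>0$. If they all have temperature $1$, however, then
\[
v_i(s)=\log\sum_ae^{f(s,a)}+\gamma_iv_i(0)\qquad\text{for }s\ne0 .
\]
The differences $v_i-v_1$ lie in the span of $\one$ and the indicator of state $0$, so $\one,v_1,v_2,v_3$ are dependent. By Theorem \ref{thm:three}, the problem is not identified for any reward. With distinct temperatures, it is identified for generic rewards.
\end{ex}

Finally, consider the boundary case $\sigma=0$. Corollary \ref{cor:three} with $n=4$ shows that generic uniqueness is possible there. It can also fail on an open set of rewards, so the strict inequalities in Theorems \ref{thm:main}(i) and \ref{thm:common}(i) cannot be relaxed. The construction is suggested by the classical fact that four general lines in complex projective three-space have two common transversals.

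\begin{ex}
Take $n=3$ and $k=m=4$, with any distinct discount factors and all temperatures equal to $1$. Let $\mathcal{T}(\cdot|s,a)=p_a$ for all $s$, where the four probability vectors $p_a$ are distinct and not all collinear. Then $r=2$, $\nu=1$, no state is uncontrolled, and $(m-1)(r-1)=n$.

Choose $x\in\one^\perp$ with the numbers $p_a^\top x$ distinct, and put $f_0(s,a)=x(s)$. For this reward, $v_i\equiv x$ and $\pi_i(a|s)\propto\exp(\gamma_ip_a^\top x)$. The matrix $(\exp(\gamma_ip_a^\top x))_{i,a}$ is invertible, since a nonzero combination of four distinct real exponentials has at most three real zeros. Hence $\dot f\mapsto(\Pi_i\dot f)_i$ is surjective. By \eqref{eq:derivative}, $\bar v$ is a submersion at $f_0$, so its image contains an open neighborhood $O$ of $(x,x,x,x)$ in $\VV$.

Identify $\one^\perp$ with $\rn^2$. For $\alpha,\beta\in\rn^2$ and $\gamma_i<\gamma_i'<1$, put
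\[
\Theta(\alpha,\beta,\gamma')=\Big(\frac{\beta-\gamma_i'\alpha}{\gamma_i'-\gamma_i}\Big)_{i=1}^4\in\VV .
\]
This is a rational map between spaces of dimension eight. We claim that its Jacobian determinant is not identically zero. At $\alpha=(0,1)$ and $\beta=(1,0)$, the derivative of the $i$th component in $\gamma_i'$ is a nonzero multiple of $(1,-\gamma_i)$. Pairing that component with $(\gamma_i,1)$, we see that the derivative of $\Theta$ is injective provided the equations
\[
\dot\beta_2+\gamma_i\dot\beta_1-\gamma_i'\dot\alpha_2-\gamma_i\gamma_i'\dot\alpha_1=0,\qquad i=1,\dots,4,
\]
have only the zero solution. Their determinant is a polynomial in $\gamma'$, whose value at $(0,0,1,1)$ is $\pm(\gamma_2-\gamma_1)(\gamma_4-\gamma_3)\ne0$. This proves the claim, and so the regular points of $\Theta$ are dense.

For small $\epsilon>0$, we have $\Theta(0,\epsilon x,\gamma+\epsilon\one)=(x,x,x,x)$. A small neighborhood of a nearby regular point, on which $\beta\ne0$, is mapped onto a nonempty open set $O'\subset O$. The rewards $f\notin W$ with $\bar v(f)\in O'$ form a nonempty open set. By \eqref{eq:lines}, each has a second explanation, in which all four discount factors are different from the true ones. Its reward $f+E\alpha-P\beta$ is not equivalent to $f$, because $f\notin W$ and $\beta$ is not constant.
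\end{ex}

\begin{rmk}
We have not determined exactly which families with $\sigma=0$ have generic uniqueness, nor the threshold for agents who are not separated. When there are only two actions and the kernels differ, parts (i) and (ii) of Theorem \ref{thm:main} require the ratios of the temperatures to be known, unless the hypothesis of Lemma \ref{lem:temperature} holds.
\end{rmk}

\end{document}
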